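# The Lazy Ratchet: Irreversibility and Finite Lifetime of Lazy GCN Training

Claude

*Autonomous unpublished manuscript*

## Abstract

The IGLU method trains a Graph Convolution Network (GCN) one layer at a time against a cached loss derivative. Its analysis treats the resulting error as a small bias and assumes bounded weights. This paper asks whether the bias cancels over time, and shows that it does not. For ReLU networks in IGLU's backprop order, and linear networks in either order, the imbalance between adjacent layers moves in one direction, by exactly the sum of their squared updates. Consequently, bounded runs have square-summable gradients at every step length, with no smoothness assumption. With a noisy cache, the same law destroys the model. A linear GCN trained on least squares with step length $\eta$ stays useful for $\Theta(\eta^{-2})$ sweeps, or $\Theta(\eta^{-2}\log(1/\eta))$ with one hidden layer, and almost surely explodes or collapses. The law also separates the two update orders.

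## 1 Introduction

IGLU (Narayanan et al., 2022) avoids neighborhood explosion by computing the loss derivative once and then sweeping through the layers. Its *backprop order* moves from output to input with stale embeddings. Its *inverted order* moves from input to output with stale incomplete gradients. For smooth networks with bounded parameters, its authors prove stationarity rates of $O(T^{-2/3})$ with full batches and $O(T^{-1/2})$ with mini-batches. They also observe that the inverted order is more stable.

These guarantees control the size of the bias and say nothing about its direction. A GCN has many directions along which the loss is constant, and there nothing opposes a persistent bias, however small. We therefore ask: *where does the error of a lazy update go, and can later updates undo it?*

**Our Contributions**: We prove an exact identity showing that lazy sweeps irreversibly shift the balance of weight norm towards the layers updated last. It has three consequences.

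1. At every step length, the weights either tend to infinity or have square-summable updates. Bounded full-batch runs reach squared gradient norm $o(1/T)$.
2. With a noisy cache, no constant step length is small enough. We determine the lifetime of a linear GCN up to constant factors, for all depths and widths. With one hidden layer, or at width one and any depth, ordinary SGD survives the same noise exponentially long.
3. In a wide two-layer model there is an explicit range of step lengths in which the inverted order converges and the backprop order diverges.

## 2 Related Works

**Stale Computations**: VR-GCN (Chen et al., 2018), PipeGCN (Wan et al., 2022) and LMC (Shi et al., 2023), like IGLU, are analyzed by bounding the staleness error under smoothness and boundedness assumptions.

**Balance Between Layers**: Gradient flow conserves the imbalance of adjacent layers (Arora et al., 2018; Du et al., 2018). A simultaneous gradient step changes it by a *difference* of squares (Kunin et al., 2021; Liu, 2026), which allows SGD to reach an equilibrium (Ziyin et al., 2023). Yi & You (2026) classify the conservation laws that survive simultaneous steps. They also exhibit a volume that decreases under small rank-one steps when a linear layer is wide enough.

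**Alternating Updates**: Bailey et al. (2020) find a conserved energy for alternating descent-ascent in bilinear games. Our Lemma 1 uses the same expansion of squared norms. For two linear layers and a constant loss derivative, its trace is the minimization counterpart of their identity.

**Large Step Lengths**: Beyond its stability threshold, gradient descent can catapult to a flatter minimum (Lewkowycz et al., 2020), or become periodic or chaotic (see Hofmann, 2026).

**This Paper in Context of Related Work**: Our monotone law holds for every loss and step length, and for each ReLU channel separately. To our knowledge, this law, the lifetime bounds and the separation of the orders are new.

## 3 The Lazy Ratchet

**Problem Statement**: Let $A$ be a normalized adjacency matrix on $N$ nodes and $X^0$ the features. A GCN with $K\ge1$ hidden layers has weights $\theta=(W^1,\dots,W^{K+1})$, $W^k\in\mathbb R^{d_{k-1}\times d_k}$, and computes
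$$Z^k=AX^{k-1}W^k,\qquad X^k=\sigma(Z^k),\qquad \hat Y=X^KW^{K+1}.$$
Here $\sigma(z)=\max(z,\lambda z)$ with $\lambda\in[0,1]$, and the GCN is *linear* if $\lambda=1$. The *gates* $D^k=\sigma'(Z^k)$, with any fixed $\sigma'(0)\in[\lambda,1]$, satisfy $X^k=D^k\odot Z^k$. We write $\mathcal L$ for the loss, $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm.

**Lazy Updates**: A *sweep* fixes a matrix $G$, equal to $\partial\mathcal L/\partial\hat Y$ or an estimate of it, and produces weights $W^k_+=W^k+\Delta^k$. The backprop order caches the embeddings with their gates. It sets
$$\Delta^{K+1}=-\eta(X^K)^\top G,\qquad \alpha^K=G(W_+^{K+1})^\top,$$
and then, for $k=K,\dots,1$,
$$\Delta^k=-\eta(AX^{k-1})^\top(D^k\odot\alpha^k),\qquad \alpha^{k-1}=A^\top(D^k\odot\alpha^k)(W_+^k)^\top .$$
Ordinary back-propagation would use $W$ in place of $W_+$. The inverted order computes all the incomplete gradients $\alpha^k$ at the old weights. It then updates $W^1,\dots,W^{K+1}$ in turn, refreshing the embeddings after each layer.

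**SGD Implementation**: In the backprop order, and for linear GCNs in either order, $\Delta^k$ does not depend on $W^k$ once the cache is fixed. Hence one SGD pass per layer through a partition of the nodes equals one full-batch sweep. We call the cache *noisy* when $G$ itself is random, for instance when it is computed from one mini-batch per sweep.

**Motivation**: Take the scalar model $\hat y=uv$. A backprop sweep sets $v_+=v-\eta Gu$ and then $u_+=u-\eta Gv_+$. Both $u\,\Delta u$ and $v_+\Delta v$ equal $-\eta Guv_+$, so
$$(u_+^2-v_+^2)-(u^2-v^2)=(\Delta u)^2+(\Delta v)^2 .$$
A simultaneous step would give $(\Delta u)^2-(\Delta v)^2$. This change of sign persists at every depth and width.

**Definition 1.** The *imbalance* of hidden layer $k$ is $B^k=(W^k)^\top W^k-W^{k+1}(W^{k+1})^\top$. The *total imbalance* is $Q=\sum_{k=1}^K\operatorname{tr}B^k=\|W^1\|^2-\|W^{K+1}\|^2$.

**Lemma 1 (Ratchet).** *For every $G$ and $\eta$, a backprop sweep satisfies*
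$$B^k_+-B^k=(\Delta^k)^\top\Delta^k+\Delta^{k+1}(\Delta^{k+1})^\top \tag{1}$$
*on the diagonal. For a linear GCN, (1) holds as a matrix identity, and an inverted sweep satisfies it with the right side negated.*

In the backprop order, summing traces gives
$$\|\theta_+-\theta\|^2\le Q_+-Q\le2\|\theta_+-\theta\|^2. \tag{2}$$

**Theoretical Analysis**: Let $\theta_t$ be the weights after $t$ sweeps. Let $g_t$ be the gradient that ordinary back-propagation returns at $\theta_t$ from $G_t$. All proofs are in the appendix.

**Theorem 1 (Settle or Escape).** *Run the backprop order on any GCN above, or the inverted order on a linear one, with any $\eta>0$ and any sequence $G_t$.*

1. *Either $\|\theta_t\|\to\infty$ or $\sum_t\|\theta_{t+1}-\theta_t\|^2<\infty$. The iterates never return to a point they have left.*
2. *For every $r$ there is a constant $C_r$, independent of $\eta$ and of the run, such that*
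$$\sum_{t:\ \|\theta_t\|\le r,\ \|G_t\|\le r}\|g_t\|^2\le C_r(1+\eta^{-2}).$$

If the loss is continuously differentiable in $\hat Y$, a bounded full-batch run thus has $\min_{t<T}\|g_t\|^2=o(1/T)$. It cannot sustain an oscillation, however large $\eta$ is.

Part 2 also applies to stochastic gradients. Suppose that on a bounded set of weights, $G_t$ is bounded and the conditional mean of $\|g_t\|^2$ is bounded away from zero. Then the expected number of visits to that set, over all time, is $O(1+\eta^{-2})$. A noisy cache therefore eventually abandons the set for good.

This escape could conceivably be a harmless rescaling. For linear GCNs we show that it is fatal. Fix a level $\ell<\mathcal L(0)$, and call $\theta$ *useful* if $\mathcal L(\theta)\le\ell$, so that it beats the zero predictor by a fixed margin. Put
$$\Lambda(\eta)=\begin{cases}\eta^{-2}\log(1/\eta),&K=1,\\ \eta^{-2},&K\ge2.\end{cases}$$

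**Theorem 2 (Lifetime (Informal)).** *Train a linear GCN on least squares with a noisy cache, in either order. The expected total number of useful iterates is $O(\Lambda(\eta))$. If $\mathcal L(\theta_0)<\ell$, the first $\Omega(\Lambda(\eta))$ iterates are useful with high probability. At every step length, almost surely the loss explodes or the predictions tend to zero.*

For $K\ge2$, the customary schedule $\eta=s/\sqrt T$ is therefore critical. For small $s$, all $T$ iterates are useful with probability tending to one. For large $s$, the expected useful fraction is $O(s^{-2})$, however large $T$ is.

## 4 Comparing Update Rules

### 4.1 Lazy Versus Simultaneous Updates

The finite lifetime cannot be attributed to the noise alone.

**Proposition 1.** *In the setting of Theorem 2 (Section A.3), let $\mathcal L(\theta_0)<\ell$, and suppose that $K=1$ or that all $d_k=1$. There is $c>0$ such that, with probability tending to one as $\eta\to0$, the first $e^{c/\eta}$ iterates of ordinary SGD are useful.*

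### 4.2 Inverted Versus Backprop Order

Take a linear GCN with one feature, one output, one hidden layer of width $m$, and $\|AX^0\|=1$. Its least-squares loss is $\frac12(u^\top v-y)^2$ plus a constant, where $u$ and $v$ are the hidden and output weights.

**Theorem 3 (Separation).** *Fix $y$ and $s\in(2,4)$. Use full batches, $\eta=s/m$, and independent fan-in initializations $u_0\sim\mathcal N(0,I_m)$, $v_0\sim\mathcal N(0,I_m/m)$. With probability tending to one as $m\to\infty$, the loss tends to its global minimum in the inverted order and to infinity in the backprop order.*

At initialization the hidden layer is much the heavier one. The inverted order reduces this excess, whereas the backprop order increases it.

## 5 Discussion and Future Work

The bias of a lazy sweep accumulates in the imbalance between layers. This rules out sustained bounded oscillation, and for the same reason it rules out a noisy equilibrium.

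The results concern plain gradient steps without weight decay or normalization layers, and we report no experiments. IGLU's benchmarks use Adam and richer architectures, so Theorem 3 offers only a possible mechanism for the observed advantage of the inverted order. Theorem 2 needs the noise to be shared across a sweep. It does not cover independent mini-batches for different layers, and does not contradict IGLU's convergence theorem.

The restriction on the inverted order in Theorem 1 is necessary. Take $A=I$, two nodes with features $\pm1$ and zero labels, one ReLU unit, the squared loss and $\eta v^2=2$. An inverted sweep then maps $(u,v)$ to $(-u,v)$, a cycle of period two. It remains open whether the escape forced on ReLU networks by Theorem 1 also destroys their predictions.

## Appendix A: Theoretical Proofs

### A.1 Proof for Lemma 1

The backprop update formulas give, for $1\le k\le K$,
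$$(W^k)^\top\Delta^k=-\eta(Z^k)^\top(D^k\odot\alpha^k),\qquad \Delta^{k+1}(W_+^{k+1})^\top=-\eta(X^k)^\top\alpha^k .$$
These matrices have the same diagonal, because $X^k=D^k\odot Z^k$. In a linear GCN they are equal. Apply the following two identities to layers $k$ and $k+1$ respectively:
$$W_+^\top W_+-W^\top W=W^\top\Delta+\Delta^\top W+\Delta^\top\Delta,$$
$$W_+W_+^\top-WW^\top=\Delta W_+^\top+W_+\Delta^\top-\Delta\Delta^\top .$$
Subtracting proves (1).

For a linear GCN write $\hat Y=MP$, where $M=A^KX^0$ and $P=W^1\cdots W^{K+1}$, and let $\Gamma=M^\top G$. The backprop order reads
$$\Delta^k=-\eta(W^1\cdots W^{k-1})^\top\,\Gamma\,(W_+^{k+1}\cdots W_+^{K+1})^\top .$$
The inverted order has the updated weights in the left product instead of the right. The substitution $W^k\mapsto(W^{K+2-k})^\top$, $\Gamma\mapsto\Gamma^\top$ thus exchanges the orders, and it sends $B^k$ to $-B^{K+1-k}$. This proves the last claim. ∎

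### A.2 Proof for Theorem 1

In the inverted order, replace $Q$ by $-Q$. Part 1 follows from (2) and $|Q|\le\|\theta\|^2$.

For part 2, let $I$ be the set of indices in the sum, and put $\Delta_t=\theta_{t+1}-\theta_t$. For $t_1<\dots<t_n$ in $I$, (2) gives $\sum_{j<n}\|\Delta_{t_j}\|^2\le Q_{t_n}-Q_{t_1}\le2r^2$. Hence
$$\sum_{t\in I}\min(\|\Delta_t\|,1)^2\le2r^2+1 .$$

Fix $t\in I$ and freeze the gates. Then $\Phi=\langle G_t,\hat Y\rangle$ is a multilinear function of the layers, with coefficients bounded uniformly over $I$. We have $g_t=\nabla\Phi(\theta_t)$, while $-\Delta_t^k/\eta$ is the $k$-th block of $\nabla\Phi$ at a point within $\|\Delta_t\|$ of $\theta_t$. So, for a constant $C$ depending on $r$, we have $\|g_t\|\le(C+\eta^{-1})\|\Delta_t\|$ when $\|\Delta_t\|\le1$, and $\|g_t\|\le C$ always. Thus $\|g_t\|\le(C+\eta^{-1})\min(\|\Delta_t\|,1)$. Squaring and summing finishes the proof. ∎

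### A.3 Statement of the Lifetime Guarantee

Let $\mathcal L=\frac12\|MP-Y\|^2$. We assume that $\Gamma_t=H_tP_t-J_t$, where the pairs $(H_t,J_t)$ are i.i.d. and bounded, with mean $(M^\top M,M^\top Y)$. We also assume, for some $\mu,\nu,p>0$:

- **(A1)** $H_t\succeq\mu I$.
- **(A2)** $\Pr\big(|x^\top(H_tP-J_t)y|\ge\nu\big)\ge p$ for all $P$ and all unit vectors $x,y$.

Two standard kinds of noise qualify.

*Label noise.* Let $M$ have full column rank, and add i.i.d. bounded, centered, nonconstant noise to the label entries in each sweep. Then (A1) is immediate. The random part $\zeta$ of $x^\top\Gamma y$ is centered and bounded, with variance bounded below. The means of its positive and negative parts both equal $\mathbb E|\zeta|/2$, which is bounded below. So both $\zeta\ge\nu$ and $\zeta\le-\nu$ have probability at least $p$ for suitable $\nu,p$, giving (A2).

*Mini-batches.* Let $d=d_0+d_{K+1}$ and $N\ge2d$, and suppose any $d$ rows of $[M,Y]$ are independent. Draw a uniform batch of $n$ distinct nodes, $d\le n<N$, and weight it by $N/n$. Every batch of rows of $M$ has full column rank, giving (A1).

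For (A2), there is $c>0$ such that any vector of norm at least one has inner product of magnitude below $c$ with at most $d-1$ rows. Apply this to $(x,0)$ and $(Py,-y)$. It follows that some $\zeta_i=(Mx)_i((MP-Y)y)_i$ has $|\zeta_i|\ge c^2$. If all batch sums of the $\zeta_j$ had magnitude below $c^2/3$, any two $\zeta_j$ would differ by less than $2c^2/3$, forcing $|\zeta_i|<c^2$. So some batch sum has magnitude at least $c^2/3$, giving (A2).

**Theorem 2 (Lifetime (Final)).** *Under these assumptions, fix an update order, $\theta_0$ and $\ell<\mathcal L(0)$. There are $c,C>0$, independent of $\eta$, such that:*

1. *For $\eta\le1/2$, $\ \mathbb E\,\#\{t\ge0:\mathcal L(\theta_t)\le\ell\}\le C\Lambda(\eta)$.*
2. *For every $\eta>0$, almost surely either $\hat Y_t\to0$ or $\mathcal L(\theta_t)\to\infty$ doubly exponentially fast. The latter holds almost surely if $\theta_0\ne0$ and all $B_0^k=0$, or if $K=1$ and $B_0^1$ is indefinite.*
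3. *If $\mathcal L(\theta_0)<\ell$, then with probability tending to one as $\eta\to0$, $\mathcal L(\theta_t)\le\ell$ for all $t\le c\Lambda(\eta)$.*

The proof has four steps.

1. **Step 1**: The ratchet prevents large layers from cancelling in the product.
2. **Step 2**: A sufficiently large output layer triggers an explosion.
3. **Step 3**: Noise drives the network to that threshold.
4. **Step 4**: The loss stays low until the imbalance has grown.

We use only that $\mathcal L$ is a strongly convex quadratic in $P$, that $\Gamma$ is unbiased and affine in $P$ with bounded coefficients, that $\langle P,\Gamma\rangle\ge\mu\|P\|^2-C\|P\|$, and (A2). These properties survive the transposition in A.1, so it suffices to treat the backprop order. Constants $c,C$ may change from line to line and never depend on $\eta$ or $t$.

### A.4 Step 1: Large Layers Cannot Cancel

This step is in the spirit of the alignment bounds of Ji & Telgarsky (2019). Choose $\beta\ge0$ with all $B_0^k\succeq-\beta I$. By Lemma 1, this bound holds at all times. We claim that for $j\le K+1$,
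$$\|W^j\|_2^2\ge2K\beta\quad\Longrightarrow\quad\|W^1\cdots W^j\|_2^2\ge\big(\|W^j\|_2^2/2\big)^j. \tag{3}$$

We may assume $W^j\neq0$. Let $z_{j+1}$ be a unit top right singular vector of $W^j$. Put $z_k=W^kz_{k+1}$ and $r_k=\|z_k\|^2/\|z_{k+1}\|^2$. For $k<j$, Cauchy–Schwarz gives $\|(W^{k+1})^\top z_{k+1}\|\,\|z_{k+2}\|\ge\|z_{k+1}\|^2$. Therefore
$$\|z_k\|^2\ge\|(W^{k+1})^\top z_{k+1}\|^2-\beta\|z_{k+1}\|^2\ge(r_{k+1}-\beta)\|z_{k+1}\|^2 .$$
By downward induction, $r_k\ge\|W^j\|_2^2-(j-k)\beta\ge\|W^j\|_2^2/2$. Multiplying these bounds proves (3).

Write $F=W^1\cdots W^K$. At useful points, $\|P\|$ is bounded above and away from zero. By (3) with $j=K+1$, and since $P=FW^{K+1}$, there is $\gamma_0>0$ such that
$$\theta_t\text{ useful}\quad\Longrightarrow\quad\|W_t^{K+1}\|\le C\ \text{ and }\ \|F_t\|_2\ge\gamma_0. \tag{4}$$

### A.5 Step 2: A Point of No Return

Let $w=\|W^{K+1}\|$. If $w$ exceeds a suitable constant, (3) gives $\|P\|\ge cw^{K+1}$, and hence $\langle P,\Gamma\rangle\ge\mu\|P\|^2/2$. Since $\langle W^{K+1},\Delta^{K+1}\rangle=-\eta\langle P,\Gamma\rangle$, we obtain $\|\Delta^{K+1}\|\ge c\eta w^{2K+1}$.

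Put $R=C_1(1+1/\eta)$ for a large constant $C_1\ge2$. Then $w\ge R$ implies $w_+\ge2w^2-w\ge w^2$. Let $\tau$ be the first time with $w_t\ge R$. From time $\tau$ onwards the loss diverges doubly exponentially, and by (4) no iterate is useful.

### A.6 Step 3: Upper Bound on the Lifetime

Let $q_t=1+\operatorname{tr}(B_t^K-B_0^K)$. By Lemma 1,
$$q_{t+1}-q_t\ge\|\Delta_t^{K+1}\|^2=\eta^2\|F_t^\top\Gamma_t\|^2 .$$
Fix $\gamma>0$. Call $t$ *active* if $t<\tau$ and $\|F_t\|_2\ge\gamma$. Since $\|W_t^K\|^2\ge\operatorname{tr}B_t^K$, (3) gives $\|F_t\|_2^2\ge cq_t^K$ once $q_t$ exceeds a constant. After decreasing $c$, depending on $\gamma$, this holds at every active time.

Call an active time a *success* if $\|F_t^\top\Gamma_t\|\ge\nu\|F_t\|_2$. Applying (A2) with $x$ a top left singular vector of $F_t$ shows that an active time is a success with conditional probability at least $p$. At a success,
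$$q_{t+1}-q_t\ge\|\Delta_t^{K+1}\|^2\ge\kappa\eta^2q_t^K,\qquad\kappa=\kappa(\gamma)>0 .$$

Put $\bar q=4R^2/(\kappa\eta^2)$. A success with $q_t\ge\bar q$ has $\|\Delta_t^{K+1}\|\ge2R$ and forces $\tau=t+1$, so there is at most one. At most $1+2^{j(1-K)}/(\kappa\eta^2)$ successes have $q_t\in[2^j,2^{j+1})$. On every sample path, the number of successes is thus at most
$$n_\eta=1+\sum_{0\le j\le\log_2\bar q}\Big(1+\frac{2^{j(1-K)}}{\kappa\eta^2}\Big).$$
The expected number of active times is consequently at most $n_\eta/p$. For $\eta\le1/2$ we have $\log\bar q=O(\log(1/\eta))$, so $n_\eta=O(\Lambda(\eta))$. With $\gamma=\gamma_0$, every useful time is active. This proves part 1.

For any $\eta>0$, take $\gamma=1,\frac12,\frac13,\dots$. Almost surely, either $\tau<\infty$, or $\tau=\infty$ and $F_t\to0$. In the second case $\|P_t\|\le R\|F_t\|_2\to0$.

It remains to exclude $F_t\to0$ for the two stated initializations. If $K=1$ and $B_0^1$ is indefinite, then $\|F_t\|_2^2\ge\lambda_{\max}(B_0^1)>0$. If $\theta_0\ne0$ and all $B_0^k=0$, then $W_0^K\ne0$ and we may take $\beta=0$. Either $W^K$ never moves, or after its first move $\|W_t^K\|^2\ge\operatorname{tr}B_t^K$ stays above a positive number. In both cases (3) keeps $F_t$ away from zero. This proves part 2.

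### A.7 Step 4: Lower Bound on the Lifetime

We use two standard facts (Bochnak et al., 1998). A polynomial has finitely many critical values. A continuous semialgebraic function on a closed semialgebraic set grows at most polynomially.

Choose $\mathcal L(\theta_0)\le\ell_1<\ell_2\le\ell$ with no critical value of $\mathcal L$ in $[\ell_1,\ell_2]$. Apply the second fact to $\|\nabla\mathcal L\|^{-2}$ on $\{\ell_1\le\mathcal L\le\ell_2\}$. Also note that $\Delta_t+\eta g_t$ is $\eta^2$ times a polynomial in $(\theta_t,\eta,H_t,J_t)$. Write $\mathbb E_t$ for expectation given the past, so that $\mathbb E_tg_t=\nabla\mathcal L(\theta_t)$. There is then an integer $h\ge1$ such that, for all large $r$, $\eta\le1$ and $\|\theta_t\|\le r$,
$$\|\Delta_t+\eta g_t\|\le\eta^2r^h,\qquad|\mathcal L_{t+1}-\mathcal L_t|\le\eta r^h,$$
$$\mathbb E_t[\mathcal L_{t+1}-\mathcal L_t]\le-\eta r^{-h}+\eta^2r^h\quad\text{if }\mathcal L_t\in[\ell_1,\ell_2]. \tag{5}$$

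Take $r=\eta^{-1/(6h)}$, and let $\rho$ be the first time with $\|\theta_t\|>r$. Apply Lemma 2 below with $\delta=\eta^{5/6}$ and $\epsilon=\eta^{7/6}/2$. With probability at least $1-\eta^{-3}e^{-c/\sqrt\eta}$, every iterate with $t\le\min(\rho,\eta^{-3})$ is useful. We work on this event and in this range of $t$.

Let $\psi_t=1+Q_t-Q_0$. We have $\|W^k\|^2=\|W^{K+1}\|^2+\sum_{j\ge k}\operatorname{tr}B^j$, and each trace is nondecreasing in time. Hence (4) gives $\|\theta_t\|^2\le C\psi_t$. At useful points $\Gamma_t$ is bounded, so $\|g_t\|\le C\psi_t^{K/2}$. For $t<\rho$, (2) now yields
$$\psi_{t+1}\le\psi_t+C\eta^2\psi_t^K .$$

For $K\ge2$ and small $c$, this keeps $\psi_t\le2$ up to time $c\eta^{-2}$. For $K=1$ and small $c$, it keeps $\psi_t\le e^{C\eta^2t}\le r$ up to time $c\eta^{-2}\log(1/\eta)$. In either case $\|\theta_t\|^2\le Cr<r^2$ for all $t\le\min(\rho,c\Lambda(\eta))$ when $\eta$ is small. Thus $\rho>c\Lambda(\eta)$, proving part 3. ∎

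### A.8 Proof for Proposition 1

Let $r$ be a large constant and define $\rho$ as before. The estimates of A.7 up to (5) hold for SGD too. By Lemma 2, with $\delta$ and $\epsilon$ of order $\eta$, all iterates with $t\le\min(\rho,e^{c/\eta})$ are useful with probability tending to one. It suffices to bound these iterates independently of $r$, since a large $r$ then forces $\rho>e^{c/\eta}$.

**Case 1** (all $d_k=1$): Let $a_k=(W^k)^2$. An SGD step multiplies $a_j-a_k$ by $1-\eta^2\Gamma^2\prod_{i\ne j,k}a_i$. For $t<\rho$ and small $\eta$ this factor lies in $[0,1]$, so the differences do not grow. At useful points $\prod_ka_k$ is bounded, and hence so is every $a_k$.

**Case 2** ($K=1$): Write $U=W^1$, $V=W^2$ and $B=B^1$. Let
$$\Psi=\|B\|^2=\|UU^\top\|^2+\|V^\top V\|^2-2\|P\|^2 .$$
An SGD step gives $B_+-B=\eta^2(V\Gamma^\top\Gamma V^\top-U^\top\Gamma\Gamma^\top U)$, so
$$\eta^{-2}\langle B,B_+-B\rangle=\|P\Gamma^\top\|^2+\|P^\top\Gamma\|^2-\|UU^\top\Gamma\|^2-\|\Gamma V^\top V\|^2 .$$
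At useful points, (A2) bounds the mean of the right side by $C-p\nu^2(\|U\|_2^4+\|V\|_2^4)\le C-c\Psi$. These constants do not depend on $r$.

Choose $a\ge\Psi_0$ with $C-ca\le-1$. Apply Lemma 2 to $\Psi$ on $[a,a+1]$, stopped at $\rho$ or at the first iterate that is not useful, with $\epsilon=\eta^2$ and $\delta=O_r(\eta^2)$. With probability tending to one, $\Psi\le a+1$ throughout our range. Since $P$ is bounded, this bounds $U$ and $V$. ∎

### A.9 Proof for Theorem 3

Multiply $u,v$ by $\sqrt\eta$ and $y$ by $\eta$, which makes the step length one. Put
$$a=\|u\|^2,\quad b=\|v\|^2,\quad z=u^\top v,\quad e=z-y,\quad\omega=ab-z^2 .$$
Each layer update adds a multiple of one vector to the other, so $\omega$ is conserved. With probability tending to one, $a_0=s+o(1)$, the numbers $b_0,y,\omega$ are $o(1)$, and $e_0,\omega\ne0$. All $o(1)$ terms below are uniform in time.

**Backprop order.** Direct substitution gives $e_+=e(1-a-b_+)$. By Lemma 1, $a_t\ge a_0-b_0>2$ for all $t$. Hence $|e_t|$ grows at least geometrically.

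**Inverted order.** Here $u_+=u-ev$, $v_+=v-eu_+$ and $e_+=e(1-b-a_+)$. It suffices to show that the run is bounded. Theorem 1 then gives $e^2(a+b)\to0$, and $a+b\ge2\sqrt\omega>0$.

Fix $\bar s\in(s,4)$. The function $\phi(x)=4(x-1)^3/(27x)$ increases on $[1,4]$ and has $\phi(4)=1$. So we can fix $b^*$ with $\max(\phi(\bar s),\frac12)<b^*<1$.

First, $a\le\bar s$ for as long as $b$ has not exceeded $b^*$. Indeed,
$$a_+-a=-e^2(2-b)-2ey\le-e^2-2ey\le y^2,$$
and $a$ can increase only when $|e|<2|y|$. In that case $ab=\omega+z^2=o(1)$. Lemma 1 gives $a-b\le a_0$, so $a^2\le a_0a+o(1)$, and thus $a_+\le a_0+o(1)\le\bar s$.

If $b$ never exceeds $b^*$, we are done. Otherwise, consider the first sweep with $b\le b^*<b_+$. Put $\chi=z^2/b\le a\le\bar s$, with $\chi=0$ if $b=0$. Then
$$b_+=\|(1+z^2)v-zu\|^2+o(1)=b\big(1-\chi(1-b)\big)^2+\chi\omega+o(1).$$
If $\chi(1-b)\ge1$, maximizing over $b\in[0,1-1/\chi]$ bounds the first term on the right by $\phi(\chi)\le\phi(\bar s)$. This contradicts $b_+>b^*$. Hence $\chi(1-b)<1$, and
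$$b^*<b-\chi b(1-b)+o(1).$$
This forces $b=b^*-o(1)$ and $\chi=o(1)$. Consequently $z$, $e$ and $a=(\omega+z^2)/b$ are all $o(1)$.

The current state therefore lies in $\Omega=\{a\le\frac14,\ \frac14\le b\le1\}$, at a distance from its boundary that is bounded below. A sweep starting in $\Omega$ with $|e|\le\frac12$ moves the state by at most $2|e|$. If it also ends in $\Omega$, then $|e_+|\le\frac34|e|$. By induction, all later sweeps together move the state by at most $8|e|=o(1)$, and it never leaves $\Omega$. ∎

### A.10 A Generic Barrier Result

The following is a form of the drift bound of Hajek (1982).

**Lemma 2.** *Let $S_t$ be an adapted process with $S_0\le a<b$, let $\rho$ be a stopping time, and let $0<\epsilon\le\delta\le(b-a)/2$. For $t<\rho$, suppose that $|S_{t+1}-S_t|\le\delta$, and that $\mathbb E_t[S_{t+1}-S_t]\le-\epsilon$ whenever $a<S_t\le b$. Then*
$$\Pr\big(S_t>b\text{ for some }t\le\min(\rho,T)\big)\le T\exp\Big(-\frac{\epsilon(b-a)}{2\delta^2}\Big).$$

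*Proof.* Let $\xi=\epsilon/\delta^2$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{\xi S_t}$ is a supermartingale while $t<\rho$ and $a<S_t\le b$. To exceed $b$, the process must enter $(a,a+\delta]$ at some time in $[1,T]$, and then pass $b$ before returning to $(-\infty,a]$. For each entry time, optional stopping bounds the probability of doing so by time $\rho$ by $e^{-\xi(b-a-\delta)}$. A union bound finishes the proof. ∎
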